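# On the Facets of Two-Row Mixed Integer Programs: A Short Proof of the Cornuéjols–Margot Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Margot determined the nontrivial facets of the infinite relaxation of a mixed integer program with two free integer variables, nonnegative continuous variables, two equations and rational data. We give a short proof of their theorem, degenerate cases included. Starting from Lovász's list of maximal lattice-free convex sets in the plane, we show that a split, triangle or quadrilateral yields a facet exactly when its edges cannot be tilted. A scalar recurrence along the boundary decides when this happens. We also reprove their description of the facets of the finite program, assumed feasible.

## 1 Introduction

Let $f\in\mathbb Q^2\setminus\mathbb Z^2$. We study the system

$$x=f+\sum_{r\in\mathbb Q^2} r s_r,\qquad x\in\mathbb Z^2,\qquad s\ge 0\ \text{ with finite support}, \tag{1}$$

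a relaxation of the kind introduced by Gomory and Johnson [10]. The convex hull of its solutions $s$ is denoted by $R_f$. Keeping only the variables of $k$ nonzero rational rays $r^1,\dots,r^k$ gives the polyhedron $R_f(r^1,\dots,r^k)$. Andersen, Louveaux, Weismantel and Wolsey [1] traced the facets of this polyhedron to intersection cuts (Balas [2]) from splits, triangles and quadrilaterals. Cornuéjols and Margot [7] found exactly which of these sets give facets, in both models. The purpose of this paper is to prove their results more simply.

Throughout, the plane is translated so that $f$ becomes the origin. A *lattice point* is thus a point of $\Lambda:=\mathbb Z^2-f$, the origin is not a lattice point, and $s$ is a solution when $\sum rs_r\in\Lambda$.

### 1.1 Valid inequalities

Given $\varphi:\mathbb Q^2\to\mathbb R\cup\{+\infty\}$, the *cost* of $s$ is $\sum\varphi(r)s_r$, summed over the support of $s$. The function $\varphi$ is *valid* if every solution has cost at least 1. As in [7], we leave aside the trivial inequalities $s_r\ge0$.

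A convex set is *lattice-free* if its interior misses $\Lambda$. By Zorn's lemma, every such set lies in a maximal one.

**Theorem 1.1** (Lovász [11]). *A maximal lattice-free convex set in the plane is one of the following:*

*i) a line of irrational slope;*

*ii) a split, that is, the strip between two consecutive parallel lattice lines;*

*iii) a triangle with a lattice point in the relative interior of each edge;*

*iv) a quadrilateral with exactly four lattice points, one in the relative interior of each edge, forming a parallelogram of area 1.*

From now on, *split*, *triangle* and *quadrilateral* mean sets of types ii)–iv) that contain the origin. Such a set is *degenerate* if the origin is on its boundary.

For any closed convex set $B$ containing the origin, put

$$g_B(r)=\inf\{t>0: r/t\in B\},\qquad \nu(r)=\max\big(\{0\}\cup\{t>0: r/t\in\Lambda\}\big),$$

where $\inf\emptyset=+\infty$, and define

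$$\psi_B=\max(g_B,\nu). \tag{2}$$

In words, one travels from the origin with velocity $r$ until one leaves $B$ or meets a lattice point, and $\psi_B(r)$ is the inverse of the travel time. Restricted to $\mathbb Q^2$, formula (2) gives all the split, triangle and quadrilateral inequalities of [7], degenerate or not.

### 1.2 Facets

A valid function *defines a facet* of $R_f$ if it is not the average of two distinct valid functions.

Consider a quadrilateral with vertices $x^1,\dots,x^4$ in cyclic order, and set $x^5=x^1$. Let $y^i$ be the lattice point on $[x^i,x^{i+1}]$ and let

$$t_i=\frac{\|y^i-x^i\|}{\|y^i-x^{i+1}\|}. \tag{3}$$

The quadrilateral satisfies the *ratio condition* unless $t_1=1/t_2=t_3=1/t_4$.

The main theorem is Theorem 1.5 of [7], with the details supplied by Theorems 4.9 and 4.10 there.

**Theorem 1.2.** *Every function that defines a facet of $R_f$ equals $\psi_B$ for some split, triangle or quadrilateral $B$. For such a set $B$, the function $\psi_B$ defines a facet if and only if $B$ is*

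*i) a split, degenerate or not; or*

*ii) a nondegenerate triangle; or*

*iii) a nondegenerate quadrilateral satisfying the ratio condition; or*

*iv) a triangle with a vertex at the origin, whose opposite edge has at least two lattice points in its relative interior; or*

*v) a triangle with the origin in the relative interior of an edge, such that one of the other two edges contains at least two lattice points $y$ with $\psi_B(y)=1$.*

*In particular, no degenerate quadrilateral defines a facet.*

Its companion for the finite model is Theorem 1.7 of [7]. When $0<\psi_B(r^j)<+\infty$, call $p^j=r^j/\psi_B(r^j)$ the *boundary point* of $r^j$. The *ray condition* on these points is recalled in Section 4.2.

**Theorem 1.3.** *Assume that $R_f(r^1,\dots,r^k)\neq\emptyset$. Its nontrivial facets are exactly the inequalities $\sum_j\psi_B(r^j)s_j\ge1$ in which $B$ is nondegenerate and is*

*i) a split that is parallel to some $r^j$ or satisfies the ray condition; or*

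*ii) a triangle whose vertices are all boundary points, or that satisfies the ray condition; or*

*iii) a quadrilateral whose vertices are all boundary points and that satisfies the ratio condition.*

The proof of Theorem 1.2 in [7] starts from the description of minimal valid functions by Borozan and Cornuéjols [6]. It reduces nondegenerate polygons to a finite model on their corner rays, computes ranks in that model, and extends the computations to irrational corners. Splits and each of the five degenerate types receive separate arguments. For nondegenerate sets, the reduction to corner rays was extended to all dimensions by Dey and Wolsey [9] and by Basu, Conforti, Cornuéjols and Zambelli [3]. The work closest to ours is that of Basu, Hildebrand and Köppe [4, 5], who introduced a *tilting space* and derived from it necessary conditions for facets of the finite model.

We borrow their notion of tilting, and three observations then remove the case analysis.

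- Separation from one lattice point per edge turns any decomposition of $\psi_B$ into a tilt. The summands need not be minimal, and no finite model or irrational ray is involved.
- With formula (2), a single perturbation argument covers degenerate and nondegenerate sets.
- Tilts obey the recurrence $d_i=-t_id_{i+1}$, from which the list in Theorem 1.2 can be read off.

Besides elementary convexity, the proof of Theorem 1.2 uses only Theorem 1.1. It occupies Sections 2 and 3. Section 4 proves Theorem 1.3.

## 2 Preliminaries

### 2.1 Valid functions and lattice-free sets

The results of this subsection are essentially due to Borozan and Cornuéjols [6]. We prove the part that we need.

**Lemma 2.1.** *If $B$ is a closed lattice-free convex set containing the origin, then $\psi_B$ is valid.*

*Proof.* Suppose that a solution $s$ has cost less than 1, and let $y=\sum rs_r\in\Lambda$. For each $r$ in the support of $s$, choose $t_r>\psi_B(r)$ so that $\sum t_rs_r<1$. The segments $[0,r/t_r]$ lie in $B\setminus\Lambda$, and $y$ is a convex combination, with positive weights, of the origin and the points $r/t_r$. Hence $y\in B$. As $y$ is not interior to $B$, some line supports $B$ at $y$, and this line contains the origin and all the points $r/t_r$. So $y$ lies on one of the segments, a contradiction. □

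For a valid function $\varphi$, let

$$K(\varphi)=\Big\{\sum rs_r:\ s\ge0\text{ has finite support and cost less than }1\Big\}.$$

This set is convex, contains the origin and misses $\Lambda$.

**Lemma 2.2.** *Let $\varphi$ be a valid function for which some solution has finite cost.*

*i) If a closed convex set $B$ contains $K(\varphi)$, then $\varphi\ge\psi_B$.*

*ii) Some split, triangle or quadrilateral contains $K(\varphi)$.*

*Proof.* Let $s$ be a solution of finite cost.

i) Adding to $s_r$ any positive integer $n$ with $nr\in\mathbb Z^2$ gives another solution, so $\varphi(r)\ge0$. For every $t>\varphi(r)$ we then have $[0,r/t]\subseteq K(\varphi)\subseteq B\setminus\Lambda$, and therefore $\psi_B(r)\le t$.

ii) Scaling $s$ down shows that $K(\varphi)$ contains a segment of rational direction. So a maximal lattice-free convex set containing $K(\varphi)$ is not an irrational line, and Theorem 1.1 applies. □

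**Corollary 2.3.** *If $\varphi$ defines a facet of $R_f$, then $\varphi=\psi_B$ for some split, triangle or quadrilateral $B$.*

*Proof.* The only valid function $\varphi'\le\varphi$ is $\varphi$ itself. Indeed, $\varphi$ is the average of $\varphi'$ and the valid function $2\varphi-\varphi'\ge\varphi$, read as $+\infty$ wherever $\varphi$ is infinite. It follows that some solution has finite cost, since otherwise $\varphi(0)$ could be lowered without losing validity. Lemmas 2.1 and 2.2 now give a valid $\psi_B\le\varphi$, so $\psi_B=\varphi$. □

### 2.2 Tilts

Let $B$ be a split, triangle or quadrilateral. Its *far edges* $E_1,\dots,E_m$ are the edges that do not contain the origin. Let $a_i$ be the linear function equal to 1 on $E_i$, let $y^i$ be a lattice point in the relative interior of $E_i$, and let $C_i$ be the closed cone generated by $E_i$. The union $C$ of the $C_i$ is the convex cone generated by $B$; it is the whole plane when $B$ is nondegenerate. We have

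$$B=\{x\in C: a_ix\le1\text{ for all }i\},$$

with $g_B=a_i$ on $C_i$ and $g_B=+\infty$ outside $C$. Since $B$ is lattice-free,

$$\nu\le g_B=\psi_B\quad\text{on the interior of }C. \tag{4}$$

A lattice point $y$ on a far edge is *tight* if $\psi_B(y)=1$. By (4), it can fail to be tight only if it also lies on an edge through the origin. In particular, each $y^i$ is tight.

A *tilt* of $B$ is a tuple of linear functions $(c_1,\dots,c_m)$ such that

- **(T1)** $c_iy=0$ for every tight point $y\in E_i$;
- **(T2)** $c_ix=c_lx$ whenever $x$ is a common vertex of $E_i$ and $E_l$.

We call $B$ *rigid* if its only tilt is zero.

**Lemma 2.4.** *$B$ is rigid if and only if some far edge contains two tight points, or $B$ is a nondegenerate triangle, or $B$ is a nondegenerate quadrilateral satisfying the ratio condition.*

*Proof.* Two distinct points of a far edge are linearly independent. So $c_i=0$ whenever $E_i$ contains two tight points, which settles splits.

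Let $B$ be a polygon. Its far edges $E_i=[x^i,x^{i+1}]$ form a path if $B$ is degenerate, and a cycle otherwise. Define $t_i$ by (3). For any affine function $\ell$,

$$\ell(y^i)=0\iff \ell(x^i)=-t_i\,\ell(x^{i+1}). \tag{5}$$

A tuple satisfying (T2) amounts to a choice of one value $d_i$ at each vertex $x^i$. By (5), the conditions $c_iy^i=0$ read

$$d_i=-t_i\,d_{i+1},\qquad i=1,\dots,m. \tag{6}$$

Thus the $d_i$ are all zero or all nonzero, and a far edge with two tight points makes $B$ rigid.

If there is no such edge, the tilts are exactly the solutions of (6). On a path there is always a nonzero solution. On a cycle there is one if and only if $(-1)^mt_1\cdots t_m=1$, which is impossible for $m=3$.

It remains to show, for $m=4$, that $t_1t_2t_3t_4=1$ exactly when the ratio condition fails. If it fails, the product is clearly 1. Conversely, assume that the product is 1. Since $y^1y^2y^3y^4$ is a parallelogram, some affine function $\ell$ equals 0 at $y^1,y^2$ and 1 at $y^3,y^4$. Applying (5) to $\ell$ and to $1-\ell$ gives

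$$t_1t_2\,\ell(x^3)=\ell(x^1),\qquad 1-\ell(x^3)=t_3t_4\,\big(1-\ell(x^1)\big).$$

Multiply the second equation by $t_1t_2$ and add the first. This yields $t_1t_2=1$. By symmetry $t_2t_3=t_3t_4=1$, so the ratio condition fails. □

## 3 Facets of $R_f$

Fix a split, triangle or quadrilateral $B$, and write $\psi=\psi_B$ and $g=g_B$. Let $D_i$ be the set of rational points in the interior of $C_i$. By (4), $\psi=a_i$ on $D_i$.

### 3.1 Rigid sets define facets

**Theorem 3.1.** *If $B$ is rigid, then $\psi$ defines a facet of $R_f$.*

*Proof.* Since $D_i$ is dense in a neighborhood of $y^i$,

$$\text{a linear function that is }\le0\text{ on }D_i\text{ and vanishes at }y^i\text{ is zero.} \tag{7}$$

Let $\psi=\frac12(\psi'+\psi'')$ with $\psi',\psi''$ valid. Both functions are finite on $D_i$, in particular at the lattice point $y^i$, so Lemma 2.2 applies to them.

*Separation.* As $y^i\notin K(\psi')$, there is a nonzero linear function $a_i'$ with $a_i'x\le a_i'y^i$ on $K(\psi')$. This set contains the origin and a positive multiple of each point of $D_i$, so $a_i'y^i>0$ by (7). Scale $a_i'$ so that $a_i'y^i=1$. Lemma 2.2 i), applied to the half-plane $\{x: a_i'x\le1\}$, gives $a_i'\le\psi'$. In the same way we obtain $a_i''\le\psi''$ with $a_i''y^i=1$.

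The function $\frac12(a_i'+a_i'')-a_i$ is nonpositive on $D_i$ and vanishes at $y^i$, so it is zero by (7). Consequently, for rational $r$,

$$\psi(r)=a_ir\quad\Longrightarrow\quad \psi'(r)=a_i'r\ \text{ and }\ \psi''(r)=a_i''r. \tag{8}$$

*The functions $c_i=a_i'-a_i$ form a tilt.* Let $y\in E_i$ be tight. The numbers $\psi'(y)$ and $\psi''(y)$ are at least 1 and have average 1. So $a_i'y=\psi'(y)=1$ by (8), which is (T1).

Now let $x$ be a common vertex of $E_i$ and $E_l$. On $D_i$ we have $a_l'\le\psi'=a_i'$, so $a_l'x\le a_i'x$ by continuity. Exchanging $i$ and $l$ gives equality. Since $a_ix=a_lx=1$, (T2) follows.

*Conclusion.* By rigidity $a_i'=a_i$, so $\psi'=a_i$ on $D_i$. Hence $K(\psi')$ contains the sets $\{r\in D_i: a_ir<1\}$, whose union is dense in $B$. The closure of $K(\psi')$ is therefore a lattice-free convex set containing $B$, and it equals $B$ by maximality. Lemma 2.2 i) gives $\psi'\ge\psi$. Likewise $\psi''\ge\psi$, and so $\psi'=\psi''=\psi$. □

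### 3.2 Sets that are not rigid do not define facets

The next argument adapts the tilting lemma of [4, 5] to formula (2).

**Theorem 3.2.** *If $B$ is not rigid, then $\psi$ does not define a facet of $R_f$.*

*Proof.* Splits are rigid, so $B$ is bounded. Let $(c_i)$ be a nonzero tilt. By (T2), there is a function $\delta$ on $C$ that equals $c_i$ on each $C_i$. Put

$$B_\epsilon=\{x\in C:(a_i+\epsilon c_i)x\le1\text{ for all }i\},\qquad g_\epsilon=g_{B_\epsilon}.$$

The following two claims hold whenever $|\epsilon|$ is small enough.

*Claim 1: $g_\epsilon=g+\epsilon\delta\ge g/2$ on $C$.*

Let $x$ be an endpoint of $E_i$. For each $l$, either $a_lx<1=a_ix$, or $x\in E_l$ and $c_lx=c_ix$. So for small $|\epsilon|$, the function $a_i+\epsilon c_i$ is at least $a_l+\epsilon c_l$, and at least $a_i/2$, at both endpoints of $E_i$. The same then holds on all of $C_i$, which proves the claim.

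*Claim 2: at each point of $C$, $g_\epsilon-\nu$ and $g-\nu$ have the same sign (negative, zero or positive).*

By homogeneity, it suffices to check one nonzero point on each ray of $C$. On a ray without lattice points, $\nu=0$ and both signs are positive. On any other ray, take the first lattice point $y$, so that $\nu(y)=1$. If $g(y)=1$, then $y$ is tight and $\delta(y)=0$. If $g(y)>2$, then $g_\epsilon(y)>1$ by Claim 1. Since $B$ is bounded, only finitely many points $y$ remain. For them $g(y)-1$ is nonzero, and it keeps its sign under a small perturbation.

By Claim 2 and (4), $g_\epsilon\ge\nu$ on the interior of $C$. Hence $B_\epsilon$ is lattice-free, and $\psi_{B_\epsilon}$ is valid by Lemma 2.1. The two claims also give

$$\psi_{B_\epsilon}(r)=\begin{cases}\psi(r)+\epsilon\,\delta(r)&\text{if }r\in C\text{ and }g(r)\ge\nu(r),\\ \psi(r)&\text{otherwise.}\end{cases}$$

So for small $\epsilon>0$, $\psi$ is the average of $\psi_{B_\epsilon}$ and $\psi_{B_{-\epsilon}}$. These functions differ somewhere on $D_i$ for any $i$ with $c_i\ne0$. □

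### 3.3 Proof of Theorem 1.2

The first assertion is Corollary 2.3. By Theorems 3.1 and 3.2, $\psi_B$ defines a facet exactly when $B$ is rigid, so we only have to read Lemma 2.4.

A far edge of a split has infinitely many tight points, and a far edge of a quadrilateral has only one. This gives i)–iii) and excludes all other quadrilaterals. A degenerate triangle is rigid exactly when a far edge has two tight points. If the origin is in the relative interior of an edge, this is v). If the origin is a vertex, the only far edge is the opposite one. Its endpoints are not tight, because a lattice point lies strictly between each of them and the origin. This gives iv). □

## 4 Facets of $R_f(r^1,\dots,r^k)$

Let $R=R_f(r^1,\dots,r^k)$ be nonempty. Meyer's theorem [12] states that the convex hull of the mixed integer points of a rational polyhedron is a polyhedron, so $R$ is one. Its recession cone is $\mathbb R^k_+$, because the rays are rational. Hence its nontrivial facets have the form $\gamma s\ge1$ with $\gamma\ge0$. A valid inequality of this form defines a facet exactly when the solutions with $\gamma s=1$ span $\mathbb R^k$.

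### 4.1 Nondegenerate sets suffice

Zambelli [13] proved the next lemma in every dimension, and we use his idea of adding rays.

**Lemma 4.1.** *If $\gamma s\ge1$ defines a facet of $R$, there is a nondegenerate split, triangle or quadrilateral $B$ with $\gamma_j=\psi_B(r^j)$ for all $j$.*

*Proof.* Add the four rays $(\pm1,0)$, $(0,\pm1)$, and give their variables a coefficient $M>0$ in the inequality. The enlarged polyhedron has finitely many vertices, and those whose new coordinates vanish satisfy $\gamma s\ge1$. So the extended inequality is valid for large $M$.

Let $\varphi(r)$ be the least coefficient attached to the ray $r$, or $+\infty$ if there is none. Then $\varphi$ is valid, some solution has finite cost, and the origin is interior to $K(\varphi)$. Lemma 2.2 gives a nondegenerate $B$ with $\psi_B(r^j)\le\gamma_j$ for all $j$. As $\psi_B$ is valid, every solution with $\gamma s=1$ also satisfies $\sum_j\psi_B(r^j)s_j=1$. These solutions span $\mathbb R^k$, so the coefficients agree. □

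### 4.2 The ray condition

The ray condition is defined by an algorithm of [7], and this subsection condenses the analysis given there.

Let $B$ be nondegenerate with $\psi_B(r^j)>0$ for all $j$. Let $P$ be the list of boundary points, repetitions included. A *combination* is a vector of convex multipliers on the current list that produces a lattice point. It *uses* the points whose multiplier is positive. Since $B$ is lattice-free, these points lie on a common edge. A point is *active* if some combination uses it.

The Reduction Algorithm has three steps.

1. As long as possible, delete an active point that lies in the convex hull of the others.
2. As long as possible, delete a point that is used by exactly one combination.
3. If exactly two active points remain, delete both.

Let $P^*$ be the final list of any run. The *ray condition* holds if $P^*$ is empty. For a split, it also holds if $P^*$ consists of two points on each boundary line and each pair spans a segment containing at least two lattice points.

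The *deficiency* of a list is its length minus the rank of its combinations. Up to scaling of the coordinates, the combinations of $P$ are the solutions with $\sum_j\psi_B(r^j)s_j=1$. So $\psi_B$ defines a facet of $R$ exactly when $P$ has deficiency zero.

**Lemma 4.2.** *$P$ and $P^*$ have the same deficiency.*

*Proof.* Suppose that Step 1 deletes $p=\sum_{q\neq p}\alpha_qq$, and put $v=e_p-\sum\alpha_qe_q$, where the $e$'s are unit vectors. For every combination $\mu$, the vector $\mu-\mu_pv$ is a combination that does not use $p$. As $p$ is active, the span of the old combinations is the direct sum of $\mathbb Rv$ and the span of the new ones. So the rank drops by one.

A deletion in Step 2 removes the only combination that uses the deleted point, so again the rank drops by one. Before a deletion in Step 3 there are at least two combinations, all supported on the two active points, so the rank drops from two to zero. □

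**Lemma 4.3.** *Suppose that $P^*$ is nonempty and all its points are active. If $B$ is a split, then the ray condition holds. Otherwise $P^*$ is the vertex set of $B$.*

*Proof.* Deletions never make a point active. Hence Step 3 deleted nothing, each point of $P^*$ is used by at least two combinations, and $|P^*|\ge3$. By Step 1, the points of $P^*$ are distinct and each edge holds at most two of them. It follows that:

$(*)$ If $p\in P^*$ is in the relative interior of an edge $E$, then $E$ holds a second point $q\in P^*$, and $[p,q)$ contains two lattice points.

For a split, $(*)$ and $|P^*|\ge3$ give the ray condition. For a quadrilateral, $(*)$ shows that $P^*$ consists of vertices. The two combinations that use a vertex involve both of its neighbors, so all four vertices occur.

For a triangle, it is enough to rule out the situation in $(*)$. In that situation, some edge $E'$ has two lattice points outside $E$. This follows from $(*)$ if $P^*\setminus E$ contains a point that is not a vertex. Otherwise $P^*=\{p,q,x\}$, where $x$ is the vertex opposite $E$, and the combinations that use $x$ give two lattice points in $[x,q)$, on an edge.

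We finish with the argument behind the classification of triangles ([8]; see also [7, Lemma 2.1]). Choose affine coordinates in which $B=\{(\xi,\eta)\ge0:\xi+\eta\le1\}$, with $E$ on the first axis and $E'$ on the second. The four lattice points found above are $(a,0)$, $(a+u,0)$, $(0,b)$ and $(0,b+w)$, where $a,b,u,w>0$, $a+u<1$ and $b+w\le1$. Then $(a,w)$ and $(u,b)$ are lattice points too. Since $a+w+u+b<2$, one of them is interior to $B$, a contradiction. □

### 4.3 Split, triangle and quadrilateral inequalities

**Theorem 4.4.** *Let $B$ be a nondegenerate split, triangle or quadrilateral. Then $\psi_B$ defines a facet of $R$ if and only if $B$ is a split parallel to some $r^j$, or the ray condition holds, or $B$ is a rigid polygon whose vertices are all boundary points.*

*Proof.* First let $B$ be a split parallel to, say, $r^1$. Since $R\ne\emptyset$, some $j$ has $\psi_B(r^j)>0$. For each such $j$ there is $\lambda\ge0$ with $p^j+\lambda r^1\in\Lambda$, which gives the solution $e_j/\psi_B(r^j)+\lambda e_1$ of cost 1. If $\psi_B(r^l)=0$, adding a suitable positive multiple of $e_l$ gives another solution of cost 1. Together these solutions span $\mathbb R^k$, so we have a facet.

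In all other cases $\psi_B(r^j)>0$ for every $j$. By Lemma 4.2, we have a facet exactly when $P^*$ has deficiency zero. An inactive point makes the deficiency positive, so by Lemma 4.3 only two possibilities need attention.

- The ray condition holds. Then $P^*$ is empty, or it has four points and two independent combinations on each boundary line. The deficiency is zero.
- $P^*$ is the vertex set of $B$. Then a vector $d$ is orthogonal to all combinations exactly when it lists the values of a tilt at the vertices. The deficiency is zero if and only if $B$ is rigid.

Finally, $P^*$ is the vertex set of a polygon $B$ whenever $P$ contains all its vertices. Indeed, every point is then active, so Step 1 leaves one copy of each vertex. Each vertex is used by at least two combinations, so Steps 2 and 3 delete nothing. □

*Proof of Theorem 1.3.* By Lemmas 2.4 and 4.1 and Theorem 4.4, it remains to show that a quadrilateral $B$ satisfying the ray condition gives the same inequality as some nondegenerate split.

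Since $P^*=\emptyset$, some vertex, say $x^1$, is missing from $P$. Take a nonzero solution of (6) without identifying $d_5$ with $d_1$. It defines a function on the boundary of $B$ minus $x^1$ that is affine on each edge and vanishes exactly at $y^1,\dots,y^4$. Its values on $P$ form a vector orthogonal to all combinations, and this vector is zero because $P$ has deficiency zero. Hence every boundary point is one of the $y^i$.

Choose affine coordinates in which the $y^i$ are the vertices of $[0,1]^2$. By Theorem 1.1 iv), the lattice becomes $\mathbb Z^2$. Let $z$ be the image of the origin. One of its coordinates lies strictly between 0 and 1. Otherwise we may assume $z\le0$ by symmetry. Then $(0,0)$ is a convex combination of $z$, $(1,0)$ and $(0,1)$ with positive weight on $z$, so it is interior to $B$, which is impossible.

The strip in which that coordinate ranges over $[0,1]$ is a nondegenerate split with all the $y^i$ on its boundary. It has the same boundary points as $B$, and so it gives the same inequality. □
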